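# A Short Proof of the Order Optimality of the Minimum Difference Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Bayesian model for linear inverse problems, Bauer showed that minimizing the weighted expected difference of consecutive cut-off solutions is an order optimal parameter choice. We prove this by a single descent step: if the error at an index is too large, a jump of fixed length lowers the functional. The argument needs no crossing point of bias and variance, and it gives an explicit constant for all noise levels. We also obtain the equivalence of Bauer's optimality criteria by averaging the noise-to-signal ratio over two blocks.

AMS classification scheme numbers: 65J22, 65J20, 62H12

## 1. Introduction

Suppose that $x$ is to be recovered from data $y^\delta=Ax+\delta\xi$, where $A$ is compact. Every stable method involves a regularization parameter. By Bakushinskii's theorem [1], no choice of this parameter that ignores $\delta$ converges in the worst case. The quasi-optimality criterion [2] ignores $\delta$ and is nevertheless successful in practice. It selects the place where consecutive regularized solutions are closest.

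Bauer [3] explained this by treating $x$ as random. His Theorem 5.1 states that the minimizer of the weighted *expected* squared difference is order optimal. His proof uses rescaling arguments around the crossing point of bias and variance (Lemmas 4.9, 4.10 and Theorem 4.11 there) to show that the two are balanced at the minimizer. It then passes from balance to optimality (Lemma 4.4).

The closest later work is by Bauer and Reiß [4]. Under an additional condition on the grid they treat the minimizer of the *observed* differences, a harder problem which we do not consider. The deterministic part of their argument yields a second proof of Bauer's theorem. One introduces the crossing index, proves that it is nearly optimal, and estimates the growth of the functional on each side of it. This bounds the distance from the minimizer to that index, and hence the error. Further analyses of quasi-optimality can be found in [5, 6].

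We compare the minimizer directly with an arbitrary competitor, so no good index has to be constructed or analysed. We retain two elementary facts used in [3, 4], namely inequalities (3) and (9) below. The growth estimate in the proof of [4, Proposition 3.3] is the nearest precursor of our descent step.

The proof is in Section 5 and uses only formulas (1)–(5). Sections 4.2–4.5 are independent of it. They give a short proof of the other principal result of [3], the diagram of optimality criteria (Theorems 4.8 and 4.14 there). A few formulations in [3] need correction or interpretation. We indicate them as they occur and give counterexamples in Section 6.

## 2. Prior Assumptions

We use the model of [3], with $\mathbb N=\{1,2,\dots\}$.

### 2.1. Operator

The operator $A$ is compact and self-adjoint, and $Au_i=\sigma(i)u_i$ for an orthonormal basis $(u_i)_{i\in\mathbb N}$. The function $\sigma$ is positive on $[0,\infty)$ and decreases to zero.

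### 2.2. Solution and Error

The coefficients $\langle x,u_i\rangle$ and $\langle\xi,u_i\rangle$ are independent centred Gaussian variables with variances $\gamma(i)^2$ and $\varepsilon(i)^2$. The functions $\gamma$ and $\varepsilon$ are positive and monotone, and $\sum_i\gamma(i)^2<\infty$. Each of $\sigma,\gamma,\varepsilon$ changes by at most a fixed factor between consecutive integers.

### 2.3. Regularization

Spectral cut-off at level $n$ gives
$$x_n^\delta=\sum_{i\le n}\sigma(i)^{-1}\langle y^\delta,u_i\rangle u_i .$$
More generally, the $k$-th member of a regularization family multiplies the $i$-th coefficient $\sigma(i)^{-1}\langle y^\delta,u_i\rangle$ by a filter $F_k(i)=\sigma(i)g_k(\sigma(i))$ that is monotone in $i$. Such families appear only in Section 4.5.

## 3. First Considerations

### 3.1. Abbreviations

Errors are measured in the norm $\|A^p\cdot\|$. Suppressing $p$ in the notation, put
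$$b(t)=\sigma(t)^{2p}\gamma(t)^2,\qquad v(t)=\delta^2\sigma(t)^{2p-2}\varepsilon(t)^2,$$
$$B(n)=\sum_{i>n}b(i),\qquad V(n)=\sum_{i\le n}v(i).$$
We assume that $B$ is finite, which is automatic for $p\ge0$. In the notation of [3], $B=\varphi_p^2$ and $V=\delta^2\varrho_p^2$.

We write $X\lesssim Y$ if $X\le KY$ with $K$ independent of $\delta$ and of the running indices. We write $X\asymp Y$ if also $Y\lesssim X$.

### 3.2. Expectations

Adding the variances of the coefficients gives
$$R(n):=\mathbb E\|A^p(x_n^\delta-x)\|^2=B(n)+V(n),\tag{1}$$
$$\mathbb E\|A^p(x_m^\delta-x_n^\delta)\|^2=B(n)-B(m)+V(m)-V(n)\qquad(n\le m).\tag{2}$$
We have $B(m)\le B(n)$ for $m\ge n$, and $V(m)\le V(n)$ for $m\le n$. Therefore
$$\min\{B(m),V(m)\}\le R(n)\qquad\text{for all }m,n\in\mathbb N.\tag{3}$$

## 4. Spectral Cut-Off

### 4.1. Concentration

For a strictly increasing grid $l:\mathbb N\to\mathbb N$, write $B_k=B(l(k))$ and $V_k=V(l(k))$.

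**Definition 4.1 (Valid concentration)** *The grid $l$ is a valid (exponential) concentration for $p$ if there are constants $1<\lambda\le L$ with*
$$\lambda\le \frac{B_k}{B_{k+1}}\le L,\qquad \lambda\le \frac{V_{k+1}}{V_k}\le L\qquad(k\in\mathbb N).\tag{4}$$

This is [3, Definition 4.2] in the form of [4, Assumption 2.1]. In formula (22) of [3], the indices $n$ and $n+1$ are interchanged by a misprint. The convexity of $l$ required there will not be needed.

Neither the ratios in (4) nor $V_1/V(1)$ depend on $\delta$. We enlarge $L$ once and for all so that $V_1\le LV(1)$. Since $V(1)\le R(n)$, this gives
$$V_k\le L^kR(n)\qquad\text{for all }k,n\in\mathbb N.\tag{5}$$

### 4.2. Optimality Criteria

The noise-to-signal ratio
$$\kappa=v/b=\delta^2\varepsilon^2/(\sigma\gamma)^2$$
does not depend on $p$.

**Definition 4.2 (Valid $p$)** *The exponent $p$ is valid if $b$ is nonincreasing and $v$ is nondecreasing.*

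If some $p$ is valid, then $\kappa$ is nondecreasing. For the rest of Section 4 we assume $\delta\le\delta_0$, with $\delta_0$ fixed but arbitrary. Such a bound is implicit in [3], where $\kappa(t)=1$ is assumed to have a solution.

**Definition 4.3 (Criteria)** *A level $m=m(\delta)\in\mathbb N$ satisfies*

- *the norm criterion if $R(m)\lesssim\inf_nR(n)$;*
- *the sum criterion if $V(m)\asymp B(m)$;*
- *the integral criterion if $\int_1^m v\asymp\int_m^\infty b$;*
- *the intersection criterion if $\kappa(m)\asymp1$.*

All statements about the integral criterion refer to levels $m\ge2$, since its left side vanishes at $m=1$. Our integrands are those used in the proof of [3, Lemma 4.3]. Formula (25) there has an extra factor $\sigma^2$, which must be removed (Example 2). Real levels $m\ge2$ may be rounded, as this changes all quantities by bounded factors.

### 4.3. Results without a concentration

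**Lemma 4.1** *Let $p$ be valid. Then the sum and integral criteria are equivalent. Each of the sum and intersection criteria implies the norm criterion.*

**Proof**
The functions $b$ and $v$ are monotone and change by bounded factors between consecutive integers. Hence $\int_i^{i+1}b\asymp b(i+1)$ and $\int_i^{i+1}v\asymp v(i)+v(i+1)$. Summation gives the first assertion.

The sum criterion and (3) give $R(m)\lesssim\min\{B(m),V(m)\}\le R(n)$ for every $n$.

If $K^{-1}\le\kappa(m)\le K$, then $v(i)\le Kb(i)$ for $i\le m$, and $b(i)\le Kv(i)$ for $i>m$. Thus, for every $n$,
$$R(m)\le K\sum_i\min\{b(i),v(i)\}\le KR(n).\qquad\square$$

The last sum is the analogue of the ideal projection risk of Donoho and Johnstone [7].

### 4.4. Results with a concentration

**Theorem 4.2** *Let $p$ be valid and admit a valid concentration. Then*
$$V(m)/B(m)\asymp\kappa(m)\qquad(m\in\mathbb N),\tag{6}$$
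*and the four criteria are equivalent.*

**Proof**
Replacing one of the finitely many $m<l(2)$ by $l(2)$ changes $B$, $V$ and $\kappa$ by factors independent of $\delta$. So assume $l(k)\le m<l(k+1)$ with $k\ge2$. By (4), $B(m)\asymp B_k$ and $V(m)\asymp V_k$.

The mean of $\kappa(i)$ over the block $l(j)<i\le l(j+1)$, with weights $b(i)$, equals
$$\frac{V_{j+1}-V_j}{B_j-B_{j+1}}\asymp\frac{V_j}{B_j}.$$
By monotonicity this mean is at most $\kappa(m)$ for $j=k-1$, and at least $\kappa(m)$ for $j=k+1$. In both cases $V_j/B_j\asymp V_k/B_k$. This proves (6), so the sum and intersection criteria are equivalent.

By Lemma 4.1 it remains to deduce the sum criterion from the norm criterion. The latter provides a constant $K$ with $B_k+V_k\le K(B_j+V_j)$ for all $j$. Fix $h\in\mathbb N$ with $K\lambda^{-h}\le\frac12$. Taking $j=k+h$ and, if $k>h$, also $j=k-h$, we get
$$B_k\le\tfrac12B_k+KL^hV_k,\qquad V_k\le\tfrac12V_k+KL^hB_k .$$
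If $k\le h$, then $V_k\lesssim B_k$ follows from $\delta\le\delta_0$. Hence $B_k\asymp V_k$. $\square$

**Remark**
This contains [3, Theorem 4.8]. The equal behavior condition assumed there makes $B$ and $V$ both polynomial or both exponential. It is applied after rescaling to an arbitrary base point [3, Theorem 4.11], so we read it as a bound on ratios. That is, with $\tau(n)=n$ or $\tau(n)=e^n$ and some $0<\alpha\le\beta$,
$$\Big(\frac{\tau(j)}{\tau(i)}\Big)^{\alpha}\lesssim\ \frac{B(i)}{B(j)},\ \frac{V(j)}{V(i)}\ \lesssim\Big(\frac{\tau(j)}{\tau(i)}\Big)^{\beta}\qquad(i\le j).$$
For a large integer $H$, the grid $l(k)=H^k$, respectively $l(k)=Hk$, then satisfies (4).

### 4.5. Other regularization families

The $k$-th member of a family has mean squared error $\bar B_k+\bar V_k$, where
$$\bar B_k=\sum_i b(i)(1-F_k(i))^2,\qquad \bar V_k=\sum_i v(i)F_k(i)^2 .$$

**Definition 4.4 (Qualification)** *The family is qualified for $p$ if $\bar B_k\asymp B_k$ and $\bar V_k\asymp V_k$ for some valid concentration $l=l_p$.*

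For an index $k$ of the family, the norm and sum criteria are formed with $\bar B_k$ and $\bar V_k$. The other two criteria are evaluated at $l_p(k)$.

**Theorem 4.3** *Let $p$ and $q$ be valid, and let the family be qualified for both. Then all criteria for $p$ and for $q$ are equivalent. In particular, every implication in the diagram of [3, Theorem 4.14] holds.*

**Proof**
The upper bounds in (4) give $\inf_kR(l(k))\asymp\inf_nR(n)$. So the criteria for the index $k$ are those of spectral cut-off at level $l(k)$. If $l_p=l_q$, Theorem 4.2 finishes the proof.

For different grids we must also check that $\kappa(l_p(k))\asymp\kappa(l_q(k))$. The set $\{i:F_k(i)\ge\frac12\}$ is finite, because $\bar V_k<\infty$ and $v$ is nondecreasing. As $F_k$ is monotone, this set is a possibly empty initial segment $\{1,\dots,\nu_k\}$. For either exponent,
$$V(\nu_k)\le4\bar V_k\lesssim V_k,\qquad B(\nu_k)\le4\bar B_k\lesssim B_k .$$
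By (4) there is a fixed $h$ with $l(k-h)\le\nu_k\le l(k+h)$ for all $k>h$. Now (4), (6) and the monotonicity of $\kappa$ give $\kappa(l(k))\asymp\kappa(\nu_k)$, and $\nu_k$ does not depend on the exponent. For the finitely many remaining $k$, the ratio $\kappa(l_p(k))/\kappa(l_q(k))$ is independent of $\delta$. $\square$

**Remark**
A remark in [3] regards spectral cut-off as always qualified. This corresponds to a weaker notion, in which a common grid satisfies only the upper bounds in (4). Under that notion and equal behavior for $p$, apply Theorem 4.2 to $p$ and Lemma 4.1 to $q$. This gives every arrow of the diagram except "intersection $\Rightarrow$ sum$(q)$". That arrow is then false (Example 1).

## 5. Stopping Strategies

Let $l$ be a valid concentration for $p$, and let $w_k=\chi(l(k))^2>0$ be weights. As in [3, Definition 5.1], we assume that $w_kB_k$ decreases exponentially and that $w_kV_k$ increases exponentially. Precisely, there are $C\ge1$ and $0<\theta<1$ such that
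$$w_{k+h}B_{k+h}\le C\theta^h\,w_kB_k,\qquad w_kV_k\le C\theta^h\,w_{k+h}V_{k+h}\qquad(k,h\in\mathbb N).\tag{7}$$
Bounds on consecutive ratios, as in [4, Assumption 2.3], give (7) with $C=1$. Some uniformity in $k$ is indispensable (Example 3).

**Definition 5.1 (Minimum difference rule)** *Put*
$$D_k=\mathbb E\|A^p(x^\delta_{l(k+1)}-x^\delta_{l(k)})\|^2 .$$
*The rule selects the level $l(m)$, where $m$ minimizes $w_kD_k$ over $k\in\mathbb N$.*

**Theorem 5.1** *Assume (4) and (7). Put $c=1-1/\lambda$ and fix $h\in\mathbb N$ with $C\theta^h<c/L$. For every $\delta>0$ a minimizer exists, and every minimizer $m$ satisfies*
$$\mathbb E\|A^p(x^\delta_{l(m)}-x)\|^2\le2L^h\,\mathbb E\|A^p(x^\delta_n-x)\|^2\qquad\text{for all }n\in\mathbb N.\tag{8}$$

Theorem 5.1 of [3] is the case $n=n_{\rm isect}=\lceil t\rceil$, where $t>0$ solves $\kappa(t)=1$.

**Proof**
Let $M_k=\max\{B_k,V_k\}$. By (2), $D_k=(B_k-B_{k+1})+(V_{k+1}-V_k)$, so (4) gives
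$$cM_k\le D_k\le LM_k.\tag{9}$$
In particular $w_kD_k\ge c\,w_kV_k\to\infty$, so a minimizer $m$ exists.

Fix $n$ and suppose that $M_m>L^hR(n)$. We move $h$ steps in the direction in which the larger term decreases:

- If $M_m=B_m$, put $U=B$ and $k=m+h$.
- Otherwise put $U=V$ and $k=m-h$. Here $k\ge1$ by (5).

In both cases (4) gives $U_k\ge L^{-h}U_m>R(n)$. By (3), at most one of $B_k,V_k$ exceeds $R(n)$. Hence $U_k=M_k$, and (9) and (7) yield
$$w_kD_k\le L\,w_kU_k<c\,w_mU_m\le w_mD_m .$$
This contradicts the minimality of $m$. Therefore $R(l(m))\le2M_m\le2L^hR(n)$. $\square$

**Remark**
The two weights proposed in [3] are $w_k=1$ (quasi-optimality) and $w_k=\varrho_p(l(k))^{-1}$. Both satisfy (7) with $C=1$ and $\theta=\lambda^{-1/2}$.

The proof did not use the validity of $p$. If $p$ is valid and $\delta\le\delta_0$, then Theorem 4.2 and Lemma 4.1 show that the selected level is also order optimal for every other valid exponent.

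## 6. Examples

Let $\sigma(t)=\gamma(t)=2^{-t}$ and $\varepsilon=1$. Then $\kappa(t)=\delta^216^t$, so $m$ is the intersection point when $\delta=4^{-m}$. Every $p\in[0,1]$ is valid. For $0\le p<1$, both $B$ and $V$ are exponential and $l(k)=k$ is a valid concentration.

**Example 1.** For the exponent $1$ and $\delta=4^{-m}$ we have $B(m)=\delta^2/15$ and $V(m)=m\delta^2$. So validity of the exponent alone does not give "intersection $\Rightarrow$ sum", contrary to [3, Lemma 4.7]. The choice $\varepsilon(t)=2-2^{-t}$ gives the same conclusion with $v$ strictly increasing.

**Example 2.** For $p=\frac12$, $\delta=4^{-m}$ and $m\ge2$, the integrals printed in [3, (25)] are
$$\delta^2\int_1^m2^{-t}\,dt\asymp\delta^2,\qquad\int_m^\infty32^{-t}\,dt\asymp2^{-m}\delta^2 .$$
They are not comparable, although the sum criterion holds.

**Example 3.** Let $p=0$ and $l(k)=k$. Put $w_k=2^{-k}$ for $k\in\{10,100,\dots\}$ and $w_k=1$ otherwise. Then $w_kB_k\lesssim4^{-k}$ and $w_kV_k\gtrsim\delta^22^k$. For $s\in\mathbb N$, $m=10^s$ and $\delta=4^{-(m+s+1)}$ we have
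$$D_k=\delta\,(4^{m+s-k}+4^{k-m-s}).$$
Thus $w_mD_m<2\delta\le w_kD_k$ for all $k\ne m$, and the rule selects $m$. However, $R(m)\asymp4^s\delta$, whereas $R(n_{\rm isect})\asymp\delta$. So (7) cannot be replaced by exponential bounds on the individual terms.

## 7. Conclusion

The order optimality of the minimum difference rule rests on one observation. Where the error is far above that of some competitor, the dominant error term remains dominant for $h$ steps in the direction in which it decreases. These steps suffice to lower the functional. The equivalence of the optimality criteria follows from the same grid condition (4), with no separate treatment of polynomial and exponential behavior.
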